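# The bit complexity of decentralised entropic barycentres: when is probability-proportional-to-size quantization optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability-proportional-to-size (PPS) quantization replaces a gradient by a few indices sampled from it. It lets a network compute an entropy-regularized Wasserstein barycentre on $n$ points with a number of bits of order $\varepsilon^{-2}\log n$. We determine when this is optimal. Let $\gamma$ be the regularization parameter, and let $L$ and $R$ be the smoothness constant and radius of the dual problem. In high dimension, on networks whose maximum and average degrees are comparable, the optimal number of bits per node is
$$\Theta\Big(\frac{LR^2}{\varepsilon}\min\Big\{1,\frac{\gamma\log n}{\varepsilon}\Big\}\Big).$$
Thus the PPS bound has the optimal order exactly when $\gamma=O(\varepsilon/\log n)$. For larger $\gamma$, a weighted form of PPS reduces $\varepsilon^{-2}$ to $\varepsilon^{-1}$ and removes the factor $\log n$, while keeping the accelerated iteration count and the large-deviation guarantee.

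## 1. Introduction

In the dual approach to decentralised Wasserstein barycentres, each node's gradient is a probability vector. Pasechnyuk, Dvurechensky, Uribe and Gasnikov [1], following [2], have the nodes send samples from these vectors. A sample costs $\log n$ bits, and a number of order $\varepsilon^{-2}$ suffices. They compare PPS with other quantizers one message at a time. We ask about the whole computation: *can any protocol find the barycentre with fewer bits?*

There are two possible savings. Neighbouring gradients converge to the same vector, but the noise in the difference of their samples does not decrease. Also, an index is written out in full although its receiver already knows something about its distribution.

**Contributions.** Put $K=LR^2/\varepsilon$.

1. We attach a weight to each PPS index, so that the variance is controlled by the Hellinger distance between neighbours. The weights cost $O(1)$ bits each on average.
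2. We transmit the indices at an average cost of $O(1+\varepsilon/\gamma)$ bits. The receiver does not know the barycentre, but it knows that the barycentre is a value of its own gradient map, and it predicts the indices from that family.
3. On every connected network, this gives confidence $1-\delta$ after $O(\sqrt K)$ iterations and $O(K\log(4/\delta)+\sqrt K\log m)$ bits per node, where $m$ is the number of nodes (Corollary 1).
4. We prove a matching lower bound for arbitrary protocols (Theorem 4, Corollary 2). We also show that smoothness and simplex-valued gradients alone do not allow the improvement: for that larger class, order $\varepsilon^{-2}\log n$ is necessary.

**Motivating application.** To approximate an unregularized barycentre, one usually takes $\gamma$ of order $\varepsilon/\log n$. This is exactly our threshold, so PPS is optimal for that regularized problem. When $\gamma$ is a fixed smoothing parameter, our saving over the PPS bound is a factor of $\gamma\log n/\varepsilon$.

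**Related works.** *Decentralised optimisation.* The accelerated dual method of [3] sends whole vectors, and the decentralised Sinkhorn method of [4] gossips vectors in the log domain. The bit complexity of convex optimisation goes back to [5]; see [6] for recent bounds polynomial in the dimension. Table 1 lists the closest results. The variance of the network-wide PPS estimator is of order $\gamma L$ [2, Lemma 3], which gives its entry in our normalisation.

| Method | Iterations | Communication per node |
|---|---|---|
| Unquantized [3] | $\sqrt K$ | $dn\sqrt K$ reals |
| PPS [1, 2] | $\sqrt K$ | $d(\sqrt K+\gamma K/\varepsilon)\log n$ bits |
| This work | $\sqrt K$ | $K\min\{1,\gamma\log n/\varepsilon\}$ bits |
| Lower bound, this work | any | $K\min\{1,\gamma\log n/\varepsilon\}$ bits |

*Table 1. Exact local gradients, constant confidence, and the parameter range of Corollary 2. Here $d$ is the maximum degree. Constants are omitted, as are further logarithms in the PPS row.*

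*Quantization.* The simplex quantizer of [7] also samples an index. The lower bounds there concern the precision of a stochastic oracle. Compression of differences [8] and Wyner–Ziv estimators [9] have small noise near consensus, with a variance factor that grows with $n$ for short messages. CORE [10] replaces dimension by a Hessian trace. It counts real numbers, and its convex analysis uses one matrix dominating all Hessians. For a softmax, such a matrix has trace $\Omega(n/\gamma)$. Sending samples at their Kullback–Leibler cost is used for federated learning in [11].

*Borrowed tools.* Weighting a PPS sample by a ratio is the idea of Hansen and Hurwitz [12], and our integer form of the ratio is a Poisson estimator [13]. Absorbing vanishing noise in an accelerated method follows [14], and the induction for large deviations follows [15]. The encoding combines the sampling protocol of [16] with the Gaussian-prior regret argument of [17].

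**Limitations.** We charge only for communication. Nodes share randomness and evaluate their own gradients exactly, so we do not bound the number of data samples. The PPS bound of [1] remains of order $\varepsilon^{-2}$ in this setting. Our sharpest encoding is interactive within an iteration and is not computationally efficient; Theorem 2 gives a simple one that loses a logarithm. As in [1], $R$ may itself grow with $n$. The lower bound requires large $n$.

**Notations.** $\Delta_n$ is the probability simplex, $e_j$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We take $n,m\ge2$ and $\log=\log_2$, while $\mathrm{KL}$ uses natural logarithms. Square roots of vectors are taken componentwise. The graph has edge set $E$ and Laplacian $W$, with pseudoinverse $W^+$. Graph matrices act blockwise on tuples of vectors. Throughout,
$$\theta=\varepsilon/\gamma,\qquad \bar\theta=\max\{1,\theta\},\qquad \ell=\ln(4/\delta),\qquad 0<\delta<1.$$

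## 2. Weighted PPS quantization

Let two nodes hold positive vectors $p,q\in\Delta_n$, and fix $h\in(0,1)$. The first node draws an index $J\sim p$. Using a fresh shared Poisson process $\mathsf N$ of rate $1/h$, define
$$a=\mathsf N(-\ln p_J),\qquad b=\mathsf N(-\ln q_J),\qquad w=1-(1-h)^{(b-a)_+}.$$
The first node communicates $J$ and $a$. The second replies with $b-a$, after which both know $w$. They repeat this independently with their roles exchanged, obtaining $J'$ and $w'$, and put
$$Z(p,q)=we_J-w'e_{J'}.$$
For $h=1$ we set $w=w'=1$ and send no counts. This is ordinary PPS.

**Lemma 1.** *We have $\mathbb EZ=p-q$ and $\|Z\|^2\le2$. If $h<1$, then*
$$\mathbb E\|Z\|^2\le6\|\sqrt p-\sqrt q\|^2+h^2.$$

*Proof.* The weights lie in $[0,1]$, so $\|Z\|^2\le w^2+w'^2\le 2$. The case $h=1$ is clear.

Let $h<1$, condition on $J=j$, and put $r=q_j/p_j$. If $r\ge1$, then $w=0$. Otherwise $b-a$ is Poisson with mean $\ln(1/r)/h$, so $\mathbb Es^{b-a}=r^{(1-s)/h}$. Hence $\mathbb Ew=1-r$ and
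$$\mathbb Ew^2=(1-r)^2+r^{2-h}(1-r^h)\le(1-r)^2+h(1-r)\le\tfrac32(1-r)^2+\tfrac12h^2.$$
Here we used $r^{2-h}(1-r^h)\le hr\ln(1/r)\le h(1-r)$.

Averaging over $J$ gives $\mathbb E[we_J]=(p-q)_+$. Likewise $\mathbb E[w'e_{J'}]=(q-p)_+$, so $Z$ is unbiased. Finally,
$$\mathbb E\|Z\|^2\le\frac32\sum_j\frac{(p_j-q_j)^2}{\max\{p_j,q_j\}}+h^2\le6\|\sqrt p-\sqrt q\|^2+h^2.\qquad\square$$

## 3. Affine constraints

Node $i$ holds a probability measure $\mu_i$. The cost $c(\omega,j)$ of moving mass from $\omega$ to the $j$th support point is bounded on the support of $\mu_i$. Up to an additive constant, the regularized transport cost is
$$f_i(p)=\min_{\pi:\ \mathbb E\pi(\cdot|\omega)=p}\ \mathbb E_{\omega\sim\mu_i}\sum_j\pi(j|\omega)\big[c(\omega,j)+\gamma\ln\pi(j|\omega)\big].$$
Its conjugate and the gradient of the conjugate are
$$\varphi_i(\lambda)=\gamma\,\mathbb E\ln\sum_je^{(\lambda_j-c(\omega,j))/\gamma},\qquad p_i(\lambda)=\mathbb E\,\pi^\lambda(\cdot|\omega),$$
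where $\pi^\lambda(j|\omega)\propto e^{(\lambda_j-c(\omega,j))/\gamma}$.

Let $D$ be a signed incidence matrix of the connected graph, so that $D^\top D=W$. The barycentre problem is
$$f_*=\min\Big\{f(x)=\frac1m\sum_if_i(x^i):\ x^i\in\Delta_n,\ Dx=0\Big\}.$$
Its dual is to minimise $\varphi(y)=\frac1m\sum_i\varphi_i(\lambda^i(y))$, where $\lambda(y)=mD^\top y$. Put $x^i(y)=p_i(\lambda^i(y))$. Then $\nabla\varphi(y)=Dx(y)$ is Lipschitz with constant $L=m\|W\|/\gamma$.

We assume that there is a dual solution with $\|y_*\|\le R$. Write $\lambda_*=\lambda(y_*)$ and $\varphi_*=\varphi(y_*)=-f_*$. All the vectors $p_i(\lambda_*^i)$ equal the barycentre $\nu$. The least squared norm of a $y$ producing $\lambda_*$ is $\lambda_*^\top W^+\lambda_*/m^2$, so using $D$ in place of $\sqrt W$ does not change $R$. As in [1], each node must output $x^i$ so that
$$f(x)-f_*\le\varepsilon,\qquad\|\sqrt Wx\|\le\varepsilon/R.\tag{1}$$

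The nodes know the graph and the parameters. Given the shared randomness, the possible conversations on each edge form a prefix-free set of binary strings. A node's output depends only on its data, the randomness, and the strings on its edges. *Bits per node* means the expected total length of these strings divided by $m$.

Define the gaps
$$\Gamma_i(p,\lambda)=f_i(p)-\langle\lambda,p\rangle+\varphi_i(\lambda),\qquad \Gamma(x)=f(x)-f_*-\langle y_*,Dx\rangle=\frac1m\sum_i\Gamma_i(x^i,\lambda_*^i).$$

**Lemma 2.** *For all $x$ and $y$,*
$$\Gamma(x)\ge\frac\gamma m\sum_i\mathrm{KL}(x^i\|\nu),\qquad\varphi(y)-\varphi_*\ge\frac\gamma m\sum_i\mathrm{KL}(\nu\|x^i(y)).$$

*Proof.* Substituting the definitions and applying data processing gives
$$\Gamma_i(p,\lambda)=\gamma\min_{\pi:\ \mathbb E\pi=p}\mathbb E\,\mathrm{KL}\big(\pi(\cdot|\omega)\,\|\,\pi^\lambda(\cdot|\omega)\big)\ge\gamma\,\mathrm{KL}(p\|p_i(\lambda)).\tag2$$
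This proves the first claim. Since $\sum_i\lambda^i(y)=0$, we also have $\varphi(y)-\varphi_*=\frac1m\sum_i\Gamma_i(\nu,\lambda^i(y))$, which proves the second. $\square$

From now on $h=\min\{1,\sqrt\theta\}$. Let $Z(y)$ consist of independent estimators $Z(x^i(y),x^{i'}(y))$, one for each edge $(i,i')$, oriented as in $D$.

**Lemma 3.** *We have $\mathbb EZ(y)=\nabla\varphi(y)$, $\|Z(y)\|^2\le L\gamma$, and*
$$\mathbb E\|Z(y)\|^2\le\frac{6L}{\bar\theta}\big(\Gamma(x(y))+\varepsilon\big).$$

*Proof.* Lemma 1 gives unbiasedness and $\|Z(y)\|^2\le2|E|=\operatorname{tr}W\le L\gamma$. This also settles the case $\theta\ge1$. For $\theta<1$, sum Lemma 1 over the edges. We have $h^2|E|\le L\varepsilon$ and, by Lemma 2,
$$\sum_{(i,i')\in E}\big\|\sqrt{x^i}-\sqrt{x^{i'}}\big\|^2\le\|W\|\sum_i\big\|\sqrt{x^i}-\sqrt\nu\big\|^2\le\|W\|\sum_i\mathrm{KL}(x^i\|\nu)\le L\,\Gamma(x).\qquad\square$$

## 4. Theoretical guarantees

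In this section parallel edges are allowed. For all upper bounds we assume
$$LR^2\ge\gamma\bar\theta^2,\tag3$$
which can be arranged by enlarging $R$. It implies $K\ge\bar\theta$. Put $C_0=10^4$ and $\eta=\bar\theta/(C_0\ell L)$.

**Algorithm 1 (primal-dual method).** Start with $z_0=\bar y_0=0$ and $A_0=0$. For $t=1,2,\dots$:

1. Set $M_t=\max\{1,\lfloor t/(8L\eta)\rfloor\}$, $\alpha_t=\eta M_t$, $A_t=A_{t-1}+\alpha_t$ and $\tau_t=\alpha_t/A_t$.
2. Set $y_t=\tau_tz_{t-1}+(1-\tau_t)\bar y_{t-1}$ and $x_t=x(y_t)$.
3. Let $G_t$ be the mean of $M_t$ independent copies of $Z(y_t)$.
4. Set $z_t=z_{t-1}-\alpha_tG_t$ and $\bar y_t=\tau_tz_t+(1-\tau_t)\bar y_{t-1}$.

Stop at the first $T$ with $A_T\ge4R^2/\varepsilon$. Output $\bar x=A_T^{-1}\sum_t\alpha_tx_t$.

Both endpoints store the dual variables of an edge, so only step 3 needs communication.

Since $\alpha_t\ge t/(16L)$, we have $A_t\ge t^2/(32L)$ and $T\le13\sqrt K$. Consequently $\alpha_T\le\max\{\eta,T/(8L)\}\le2R^2/\varepsilon$, and
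$$A_T\le6R^2/\varepsilon,\qquad S:=\sum_tM_t=A_T/\eta\le6C_0\ell K/\bar\theta.\tag4$$

### 4.1. Primal-dual optimisation

Write $\Gamma_t=\Gamma(x_t)$ and $\xi_t=G_t-\nabla\varphi(y_t)$, and define
$$X_t=A_t(\varphi(\bar y_t)-\varphi_*)+\tfrac12\|z_t-y_*\|^2+\sum_{s\le t}\alpha_s\Gamma_s.$$
The last term will pay both for the variance and for the encoding.

**Theorem 1.** *Algorithm 1 satisfies $\mathbb EX_t\le R^2$ for all $t\le T$. Its output satisfies (1) with probability at least $1-\delta/2$.*

*Proof.* Lemma A.1 in the appendix gives
$$X_t\le X_{t-1}+\alpha_t^2\|\xi_t\|^2-\alpha_t\langle\xi_t,z_{t-1}-y_*\rangle+4\alpha_t\varepsilon/C_0.\tag5$$
Given the past, $\alpha_t\xi_t$ is a sum of $M_t$ independent centred vectors $\zeta=\eta(Z(y_t)-\nabla\varphi(y_t))$. By Lemma 3 and (3),
$$\|\zeta\|\le\frac{2R}{C_0\ell},\qquad\mathbb E\|\zeta\|^2\le\frac{6\eta(\Gamma_t+\varepsilon)}{C_0\ell}.$$
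Summing (5) and using (4) gives $\mathbb EX_t\le R^2/2+(6\,\mathbb EX_t+60R^2)/C_0$. All iterates are bounded, so $\mathbb EX_t\le R^2$.

For large deviations, let $I_t$ indicate that $X_s\le R^2$ for all $s<t$. Let $\mathcal Y$ be the dual space. Form a martingale in $\mathcal Y^T\oplus\mathcal Y\oplus\mathbb R$ by letting each $\zeta$ of iteration $t$ contribute the increment
$$I_t\big(e_t\otimes\zeta,\ \zeta,\ \langle\zeta,z_{t-1}-y_*\rangle/R\big).$$
This increment has norm at most $2\|\zeta\|\le4R/(C_0\ell)$. Lemma A.1 also gives $\sum_tI_t\alpha_t\Gamma_t\le2R^2$. The conditional second moments therefore sum to at most $192R^2/(C_0\ell)$. By Lemma A.2, the martingale stays within norm $R/4$ with probability at least $1-2e^{-\ell}=1-\delta/2$.

On this event, if $I_t=1$, then summing (5) gives
$$X_t\le R^2/2+R^2/16+R^2/4+24R^2/C_0\le R^2.$$
By induction all $I_t$ equal one. Thus $X_T\le R^2$ and $\|\sum_t\alpha_t\xi_t\|\le R/4$.

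The vector $A_TD\bar x=-z_T-\sum_t\alpha_t\xi_t$ has norm at most $(1+\sqrt2+\frac14)R\le3R$. Hence $\|\sqrt W\bar x\|=\|D\bar x\|\le3\varepsilon/(4R)$. By convexity, $\Gamma(\bar x)\le R^2/A_T\le\varepsilon/4$. Therefore $f(\bar x)-f_*\le\Gamma(\bar x)+R\|D\bar x\|\le\varepsilon$. $\square$

Combining Theorem 1 with Lemma 2 gives
$$\sum_tM_t\sum_i\mathbb E\,\mathrm{KL}(x_t^i\|\nu)\le\frac{mR^2}{\gamma\eta}\le C_0\ell mK.\tag6$$

### 4.2. Choice of encoding: direct messages

Write each index with $\lceil\log n\rceil$ bits. Write each other integer $s$ in a prefix-free code of length $O(1+\ln(1+|s|))$. We first show that the replies $b-a$ are short.

**Lemma 4.** *If $\theta<1$, the expected sum of $1+\ln(1+|a-b|)$ over all samples on all edges is $O(dm\ell K)$.*

*Proof.* For any positive $q\in\Delta_n$, the bound $\ln s\le s-1$ and Pinsker's inequality give
$$\sum_j\nu_j\Big|\ln\frac{\nu_j}{q_j}\Big|\le\mathrm{KL}(\nu\|q)+\|\nu-q\|_1\le\frac{2\,\mathrm{KL}(\nu\|q)}h+\frac h2.$$
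Consider a sample sent by a node holding $p$ to a node holding $q$. Given $J=j$, Jensen's inequality bounds $\mathbb E\ln(1+|a-b|)$ by $F_j=\ln(1+|\ln(p_j/q_j)|/h)$. Apply the entropy inequality $\mathbb E_pF\le\mathrm{KL}(p\|\nu)+\ln\mathbb E_\nu e^F$, and then the previous display for both $p$ and $q$. This gives
$$\mathbb E\ln(1+|a-b|)\le\mathrm{KL}(p\|\nu)+\ln2+\ln\Big(1+\frac{\mathrm{KL}(\nu\|p)}\theta\Big)+\ln\Big(1+\frac{\mathrm{KL}(\nu\|q)}\theta\Big).$$
By (4) and (6), the first term and the constants contribute $O(dm\ell K)$.

For the last two terms, Lemma A.1 and Theorem 1 give $\mathbb E\varphi(y_t)-\varphi_*\le6R^2/A_t$. By Lemma 2 and Jensen's inequality, their total is at most
$$2dm\sum_tM_t\ln\Big(1+\frac{2A_T}{A_t}\Big)\le2dmS\int_0^1\ln(1+2/s)\,ds\le4dmS.\qquad\square$$

**Theorem 2.** *With direct messages, Algorithm 1 uses $O(d\ell K\log(n/h)/\bar\theta)$ bits per node. Each iteration needs at most one message and one reply in each direction of an edge.*

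*Proof.* At most $dmS$ indices are sent. Each count $a$ has conditional mean at most $(\ln n)/h$. An index and its count therefore cost $O(\log(n/h))$ bits in expectation. Lemma 4 covers the replies. $\square$

### 4.3. Choice of encoding: predicted messages

By Lemma A.3, a sample from $p$ can be sent to a node holding $q$ for about $\mathrm{KL}(p\|q)$ bits. However, we control only divergences to and from $\nu$, and $\mathrm{KL}$ has no triangle inequality. The receiver therefore uses its whole family of gradients. Node $i$ defines a distribution on index sequences by
$$Q_i(j_1,\dots,j_S)=\mathbb E_{\lambda\sim\mathcal N(0,\sigma^2I)}\prod_{s=1}^Sp_i(\lambda)_{j_s},\qquad\sigma^2=\gamma^2\bar\theta.$$

**Lemma 5.** *For every sequence,*
$$\ln\frac{\prod_s\nu_{j_s}}{Q_i(j_1,\dots,j_S)}\le\frac{\|\lambda_*^i\|^2}{2\gamma^2\bar\theta}+\frac{S\bar\theta}2.$$

*Proof.* Let $g\sim\mathcal N(0,\sigma^2I)$ and $\pi^*=\pi^{\lambda_*^i}$. For every $j$ and $\omega$, Jensen's inequality gives
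$$\mathbb E_g\ln\frac{\pi^{\lambda_*^i+g}(j|\omega)}{\pi^*(j|\omega)}=-\mathbb E_g\ln\sum_l\pi^*(l|\omega)e^{g_l/\gamma}\ge-\frac{\bar\theta}2.$$
The ratio $p_i(\lambda_*^i+g)_j/\nu_j$ is the average of these ratios under the probability measure $\pi^*(j|\omega)\mu_i(d\omega)/\nu_j$. By concavity, its expected logarithm is also at least $-\bar\theta/2$.

Now change measure from $\mathcal N(0,\sigma^2I)$ to $\mathcal N(\lambda_*^i,\sigma^2I)$. The entropy inequality gives
$$\ln Q_i(j_1,\dots,j_S)\ge\sum_s\mathbb E_g\ln p_i(\lambda_*^i+g)_{j_s}-\frac{\|\lambda_*^i\|^2}{2\sigma^2},$$
and the claim follows. $\square$

**Theorem 3.** *Algorithm 1 can be implemented so that (1) holds with probability at least $1-\delta$, using $O\big(d(\ell K+\sqrt K\log(dm))\big)$ bits per node.*

*Proof.* Put $\beta=\delta/(4d^2m^2T)$. In iteration $t$, each node $i$ and each of its neighbours $i'$ do the following.

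1. They transmit the batch of $M_t$ indices by Lemma A.3(i), with error $\beta$. The sender's distribution is $(x_t^i)^{\otimes M_t}$. The receiver's distribution is $Q_{i'}$ conditioned on the indices previously received along this edge.
2. If $\theta<1$, they transmit the vector of counts $a$ by Lemma A.3(ii), with error $\beta$. The receiver's distribution on $\mathbb Z^{M_t}$ is proportional to $\prod_r(1+|a_r-b_r|)^{-2}$. The receiver then returns $b-a$ directly.

First consider the ideal run, in which the receiver is handed the correct value after each transmission.

Along one directed edge, the conditional probabilities in step 1 multiply to $Q_{i'}$. By Lemma 5, the expected sum of the divergences in that step is at most
$$\sum_tM_t\,\mathbb E\,\mathrm{KL}(x_t^i\|\nu)+\frac{\|\lambda_*^{i'}\|^2}{2\gamma^2\bar\theta}+\frac{S\bar\theta}2.$$
We have $\|\lambda_*\|^2\le m^2\|W\|R^2=m\gamma^2\theta K$. Together with (4) and (6), this bounds the sum over directed edges by $O(dm\ell K)$. Lemma 4 gives the same bound for step 2.

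There are at most $2dmT$ transmissions, each with an overhead of $O(\log(1/\beta))$ bits. The expected total length is therefore at most
$$B=C\,dm\big(\ell K+\sqrt K\log(dm)\big)$$
for an absolute constant $C$.

To control the cost after a decoding error, close an edge once it has carried $4B/\delta$ bits. A node halts when one of its edges closes or a neighbour halts. Halting is announced by a flag bit at the start of each iteration, and we include the flags in $B$.

The ideal run contains a decoding error with probability at most $\delta/(2dm)\le\delta/4$. By Markov's inequality, it reaches a cap with probability at most $\delta/4$. Outside these two events the real and ideal runs agree, so Theorem 1 gives the success probability.

Without decoding errors, no edge carries more bits than in the ideal run. The error event contributes at most $|E|\cdot(4B/\delta)\cdot\delta/(2dm)\le B$ to the expected length. The total is at most $2B$. $\square$

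## 5. Distributed setup

### 5.1. Upper bound on an arbitrary network

We remove the factor $d$ by running the algorithm on an auxiliary graph.

**Lemma 6.** *There is an absolute constant $C_1\ge1$ with the following property. Every connected graph admits a multigraph $H$ on the same nodes, of maximum degree at most $C_1$, such that $W\preceq C_1\|W\|W_H$. Each edge of $H$ joins nodes at distance at most two in the original graph.*

*Proof.* Let $b_e$ be the incidence vector of the edge $e$, and put $v_e=(W^+)^{1/2}b_e$. These vectors decompose the identity on a space of dimension $m-1$. Lemma A.4 gives a multiset $F$ of $O(m)$ edges with
$$\tfrac12W\preceq W':=\frac{m-1}{|F|}\sum_{e\in F}\frac{b_eb_e^\top}{\|v_e\|^2}\preceq\tfrac32W.$$
Let $F[V]$ be the edges of $F$ inside a node set $V$. Their vectors $v_e$ span at most $|V|$ dimensions. Taking traces gives $(m-1)|F[V]|/|F|\le\frac32|V|$, so $|F[V]|=O(|V|)$. By repeatedly removing a node of least degree, we can orient $F$ with bounded out-degrees.

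Let $V_i$ consist of $i$ and its in-neighbours. Let $\Pi_i$ project onto the zero-sum vectors supported on $V_i$. The edges entering $i$ contribute to $W'$ a matrix bounded above by $\frac32\|W\|\Pi_i$. Hence $W\preceq3\|W\|\sum_i\Pi_i$.

On each $V_i$, place a bounded-degree expander whose Laplacian is at least $c\,\Pi_i$ for an absolute $c>0$ (see [20]). Let $H$ be the union of these graphs. Each node lies in boundedly many sets $V_i$, and any two nodes of $V_i$ can communicate through $i$. $\square$

**Corollary 1.** *Assume (3). On every connected network, (1) can be achieved with probability at least $1-\delta$ in $O(\sqrt K)$ iterations, using*
$$O\Big(\min\Big\{\ell K+\sqrt K\log m,\ \ \frac{\ell K\log(n/h)}{\bar\theta}\Big\}\Big)\quad\text{bits per node.}$$

*Proof.* Apply Theorem 2 or Theorem 3 on $H$, with $R_H^2=C_1\|W\|R^2$. This is a valid radius because $W_H^+\preceq C_1\|W\|W^+$. Also $L_HR_H^2=C_1\|W_H\|LR^2$, which lies between $LR^2$ and $O(LR^2)$. The inequality $\|\sqrt{W_H}x\|\le\varepsilon/R_H$ implies $\|\sqrt Wx\|\le\varepsilon/R$. Relaying messages at most doubles their cost. $\square$

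### 5.2. Lower bound

Let $\kappa=2|E|/(md)\le1$ be the ratio of the average degree to the maximum degree.

**Theorem 4.** *There are $c_\kappa,C_\kappa>0$, depending only on $\kappa$, such that the following holds. Fix a connected graph and $\gamma,\varepsilon,R$ with $K\ge C_\kappa\bar\theta$. Consider protocols that achieve (1) with probability at least $1/2$ on every instance that has a dual solution of norm at most $R$.*

1. *If $n\ge2K/\bar\theta$, the entropic barycentre problem requires at least*
$$c_\kappa\frac K{\bar\theta}\min\Big\{\bar\theta,\ \log\frac{n\bar\theta}K\Big\}$$
*bits per node. This holds even for the squared Euclidean cost and inputs that are translates of one measure.*
2. *Suppose the $f_i$ may instead be arbitrary closed $\gamma$-strongly convex functions with domains in $\Delta_n$. If $n\ge2K/\theta$, then at least $c_\kappa(K/\theta)\log(n\theta/K)$ bits per node are required.*

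*Proof.* We hide a codeword from a constant fraction of the nodes, and show that many of them must learn it.

*The uninformed nodes.* The effective resistances $b_e^\top W^+b_e$ sum to $m-1$. So at least half of the edges have resistance at most $2m/|E|=4/(\kappa d)$. Among these, choose greedily a matching with at least $|E|/(4d)=\kappa m/8$ edges.

Let $u\in\{0,\pm1\}^m$ be a signed sum of the incidence vectors of this matching. Averaging over the signs and using $\|W\|\le2d$, we can choose them so that
$$u^\top W^+u\le\frac{2m}{\kappa d}\le\frac{4m}{\kappa\|W\|}.$$
The set $U=\{i:u_i=1\}$ has at least $\kappa m/8$ nodes.

*The instances.* We will choose an amplitude $\rho$, a block size $N\ge2$, and a base function $f_0$ with conjugate $\varphi_0$ and gap $\Gamma_0(p,\lambda)$. Put $k=\lfloor\kappa K\theta/(4\rho^2)\rfloor$, and take $k$ disjoint blocks of $N$ coordinates.

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{1,\dots,N\}^k$ with distance at least $k/4$ and $|\mathcal C|\ge N^{k/6}$. A word $v\in\mathcal C$ selects one coordinate in each block. Let $\lambda_v$ equal $\gamma\rho$ on these coordinates and zero elsewhere. The instance associated with $v$ is
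$$f_i(p)=f_0(p)-(1-u_i)\langle\lambda_v,p\rangle.$$
At $\lambda_*^i=u_i\lambda_v$ all gradients equal $\nabla\varphi_0(\lambda_v)$. Since $\sum_iu_i=0$, this is a dual solution, and
$$\|y_*\|^2=\frac{\gamma^2\rho^2k\,u^\top W^+u}{m^2}\le\frac{4\gamma\rho^2k}{\kappa L}\le R^2.$$
Every node in $U$ holds $f_0$, which does not depend on $v$.

*Decoding.* Suppose that, for all distinct $v,v'\in\mathcal C$,
$$\frac{\varphi_0(\lambda_v)+\varphi_0(\lambda_{v'})}2-\varphi_0\Big(\frac{\lambda_v+\lambda_{v'}}2\Big)>\frac{32\varepsilon}\kappa.\tag7$$
Call $p$ *accurate for $v$* if $\Gamma_0(p,\lambda_v)\le32\varepsilon/\kappa$. Since $\Gamma_0$ is non-negative at the midpoint, the average of $\Gamma_0(p,\lambda_v)$ and $\Gamma_0(p,\lambda_{v'})$ is at least the left side of (7). Hence no $p$ is accurate for two words.

Condition (1) implies $\Gamma(x)\le2\varepsilon$, and therefore
$$\sum_{i\in U}\Gamma_0(x^i,\lambda_v)\le2\varepsilon m\le16\varepsilon|U|/\kappa.$$
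So on success, at least half of the nodes in $U$ have an accurate output.

Draw $v$ uniformly, and let $P_i$ be the probability that $x^i$ is accurate. Then $\sum_{i\in U}P_i\ge|U|/4$. By Fano's inequality and prefix-freeness, the edges at $i\in U$ carry at least $P_i\log|\mathcal C|-1$ bits in expectation. Each edge is counted at most twice. If $k\ge48$, the protocol thus uses at least
$$\kappa k\log N/768\tag8$$
bits per node. It remains to arrange (7).

*Part 1.* Take $\rho=(300/\kappa)\sqrt{\theta\bar\theta}$ and $N=\min\{\lfloor2^{\bar\theta}\rfloor,\lfloor n/k\rfloor\}$. Then $k=\Theta(\kappa^3K/\bar\theta)$, and $k\ge48$ if $C_\kappa$ is large enough.

Use the cost $c(\omega,j)=\|\omega-e_j\|^2$ on $\mathbb R^n$. Let $\mu_0$ be uniform on the $k$ indicator vectors of the blocks, multiplied by a large number $\Lambda$, and let $f_0$ be its regularized transport cost. Translating $\mu_0$ by $(1-u_i)\lambda_v/2$ produces $f_i$, up to an irrelevant additive constant.

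As $\Lambda\to\infty$, each atom's softmax concentrates on its own block. The left side of (7) then converges to a limit of at least $\gamma\psi/4$, where
$$\psi=\ln\frac{N-1+e^\rho}{N-2+2e^{\rho/2}}.$$
If $\theta\le1$, then $N=2$. Concavity of $s\mapsto\ln\cosh\sqrt s$ gives
$$\psi=\ln\cosh(\rho/2)\ge\theta\ln\cosh(150/\kappa)>128\theta/\kappa.$$
If $\theta>1$, then $N\le e^{\rho/2}$, so $\psi\ge\rho/2-\ln3>128\theta/\kappa$. There are finitely many pairs of words, so (7) holds for some finite $\Lambda$. Now (8) proves Part 1.

*Part 2.* Take $\rho=300\theta/\kappa$ and $N=\lfloor n/k\rfloor$. Then $k=\Theta(\kappa^3K/\theta)$, and $k\ge\max\{48,1/\theta\}$ if $C_\kappa$ is large enough.

Let $f_0(p)=\frac\gamma2\|p\|^2$ on the probability vectors that give mass $1/k$ to every block. These vectors satisfy $\|p\|^2\le1/k$. Hence $\varphi_0(\lambda)$ lies below the average of the block maxima of $\lambda$ by at most $\gamma/(2k)$. The left side of (7) is therefore at least $\gamma\rho/8-\gamma/(2k)>32\varepsilon/\kappa$. Again (8) applies. $\square$

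**Corollary 2.** *Fix $\delta\le1/2$ and a positive lower bound on $\kappa$. Suppose that $K\ge\max\{C_\kappa\bar\theta,\,1/\theta,\,\log^2m\}$ and $n\ge(K/\bar\theta)^2$. Then the optimal worst-case number of bits per node for the entropic barycentre problem is*
$$\Theta\Big(\frac{LR^2}\varepsilon\min\Big\{1,\frac{\gamma\log n}\varepsilon\Big\}\Big).$$
*For $\varepsilon\le\gamma$, the condition on $n$ can be weakened to $n\ge2K$.*

*Proof.* We may take $C_\kappa\ge2$, and the assumptions then imply (3). For the upper bound, use the first term of Corollary 1 when $\theta<\log n$ and the second otherwise. For the lower bound, use Theorem 4 with $\log(n\bar\theta/K)\ge\frac12\log n$. When $\theta\le1$, it is enough that $\log(n/K)\ge1$. $\square$

## 6. Application example

### 6.1. WB problem

Suppose the optimal potentials satisfy $\|\lambda_*^i\|\le B_*$, and let $\chi=\|W\|/\lambda_2(W)$ be the condition number of the graph. As in [1], we may take $R^2=B_*^2/(m\lambda_2(W))$. Then $K=\chi B_*^2/(\gamma\varepsilon)$, and (3) reads $\sqrt\chi B_*\ge\max\{\gamma,\varepsilon\}$. Corollary 1 gives
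$$O\Big(\frac{\chi B_*^2}{\gamma\varepsilon}\log\frac4\delta+\sqrt{\frac{\chi B_*^2}{\gamma\varepsilon}}\,\log m\Big)$$
bits per node. The PPS bound of Table 1 is at least of order $d\chi B_*^2\log n/\varepsilon^2$.

### 6.2. Log-sum-exp

The upper bounds also hold when the local dual functions have the form of the second example in [1]:
$$\varphi_i(\lambda)=\gamma\ln\sum_lb_le^{\langle A_l,\lambda\rangle/\gamma}.$$
Here $b_l>0$, the matrix $A$ is row-stochastic with no zero column, and both may depend on $i$.

Let $\pi^\lambda$ be the softmax over $l$, so that $p_i(\lambda)=A^\top\pi^\lambda$. Then $\Gamma_i(p,\lambda)=\gamma\min_{A^\top\pi=p}\mathrm{KL}(\pi\|\pi^\lambda)$, and data processing gives the inequality in (2). Since $\|A_l\|\le1$, the function $\varphi_i$ is $1/\gamma$-smooth and $\mathbb E_g\ln(\pi_l^{\lambda+g}/\pi_l^\lambda)\ge-\bar\theta/2$. The ratio $p_i(\lambda+g)_j/p_i(\lambda)_j$ is a fixed convex combination of the ratios $\pi_l^{\lambda+g}/\pi_l^\lambda$, so Lemma 5 holds too. The upper bounds use no other special property of $\varphi_i$.

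## 7. Discussion

For smooth dual functions with simplex-valued gradients, the order $\varepsilon^{-2}\log n$ of [1] cannot be improved in high dimension. Entropic regularization supplies an additional fact: the optimisation gap bounds the divergence between a node's messages and the barycentre. This controls both the variance of the weighted samples and the cost of naming them, and the resulting gain begins at $\gamma\asymp\varepsilon/\log n$.

Three questions remain. We have not determined the complexity for small $n$, where a logarithmic dependence on $1/\varepsilon$ eventually wins. We do not know whether the optimal bit count is compatible with the sample complexity of [1]. We also do not know whether an efficient encoding can remove the logarithm in Theorem 2.

## Appendix A. Technical statements

### For Theorem 1

**Lemma A.1.** *Inequality (5) holds for every value of $G_t$. Moreover,*
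$$\sum_{s\le t}\alpha_s\Gamma_s\le X_{t-1}+R^2.$$
*If $\theta<1$, then also $A_t(\varphi(y_t)-\varphi_*)\le4X_{t-1}+2R^2$.*

*Proof.* Put $g=\nabla\varphi(y_t)$ and $v=z_t-z_{t-1}$, so that $\bar y_t-y_t=\tau_tv$. We first show that
$$A_t\big[\varphi(\bar y_t)-\varphi(y_t)-\langle g,\bar y_t-y_t\rangle\big]\le\tfrac14\|v\|^2+4\alpha_t\varepsilon/C_0.\tag9$$
If $\alpha_t\le t/(8L)$, then $L\alpha_t^2\le A_t/2$, and (9) follows from smoothness.

Otherwise $\alpha_t=\eta>1/(8L)$, which forces $\theta>1$. By Lemma 3, $\|\nabla\varphi\|\le\sqrt{L\gamma}$ everywhere. The left side of (9) is then at most
$$2\eta\sqrt{L\gamma}\,\|v\|\le\tfrac14\|v\|^2+4\eta^2L\gamma,$$
and $\eta L\gamma\le\varepsilon/C_0$. This proves (9).

Fenchel's equality gives $\varphi(y_t)+\langle g,y_*-y_t\rangle=\varphi_*-\Gamma_t$. By convexity,
$$A_t\big[\varphi(y_t)+\langle g,\bar y_t-y_t\rangle\big]\le A_{t-1}\varphi(\bar y_{t-1})+\alpha_t\big[\varphi_*-\Gamma_t+\langle g,z_t-y_*\rangle\big].$$
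Since $\alpha_tg=-v-\alpha_t\xi_t$,
$$\alpha_t\langle g,z_t-y_*\rangle=\tfrac12\|z_{t-1}-y_*\|^2-\tfrac12\|z_t-y_*\|^2-\tfrac12\|v\|^2-\alpha_t\langle\xi_t,z_{t-1}-y_*\rangle-\alpha_t\langle\xi_t,v\rangle.$$
The last term is at most $\alpha_t^2\|\xi_t\|^2+\frac14\|v\|^2$. Adding (9) proves (5).

For the remaining claims, note that $y_t$ and $\Gamma_t$ do not depend on $G_t$. Apply (5) to the hypothetical step $G_t=g$, and mark the results with primes. By (4), $X_t'\le X_{t-1}+R^2$, which proves the second claim.

If $\theta<1$, then $L\alpha_t^2\le A_t/2$. Smoothness gives $\varphi(y)-\varphi_*\le2(\varphi(y')-\varphi_*)+L\|y-y'\|^2$ for all $y,y'$. Hence
$$A_t(\varphi(y_t)-\varphi_*)\le2A_t(\varphi(\bar y_t')-\varphi_*)+\tfrac12\|z_t'-z_{t-1}\|^2\le2X_t'+2X_{t-1}\le4X_{t-1}+2R^2.\qquad\square$$

**Lemma A.2 (Bernstein form of [19, Theorem 3.4]).** *Consider a martingale in a Euclidean space that starts at zero. Suppose that, almost surely, its increments have norm at most $b$ and their conditional second moments sum to at most $V$. Then its norm ever reaches $r$ with probability at most $2\exp\big(-r^2/(2V+2br/3)\big)$.*

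### For Theorem 3

**Lemma A.3.** *Let the receiver know a positive distribution $Q$, and let $\beta\in(0,1/2]$. There are protocols with shared randomness for the following tasks.*

*(i) [16, Theorem 2.1] The sender knows a distribution $P$ on a finite set. The sender obtains a sample from $P$, and the receiver recovers it with probability at least $1-\beta$. The expected cost is $O(\mathrm{KL}(P\|Q)+\log(1/\beta))$ bits.*

*(ii) The sender holds an element $a$ of a countable set. The receiver recovers it with probability at least $1-\beta$. The cost is $O(\log(1/Q(a))+\log(1/\beta))$ bits.*

*Proof of (ii).* This is the standard hashing argument. The receiver lists the elements in order of decreasing $Q$, so $a$ has rank at most $1/Q(a)$. The sender begins with $\lceil\log(1/\beta)\rceil$ independent random hash bits of $a$.

At stage $s=1,2,\dots$, the sender adds two more hash bits. The receiver looks for a match among its first $2^s$ elements and reports with one bit whether it found one. They stop at the first match, which occurs by stage $1+\lceil\log(1/Q(a))\rceil$. The probability of a false match is at most $\sum_s2^s\beta4^{-s}=\beta$. $\square$

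### For Corollary 1

**Lemma A.4 ([18, Corollary 3.1]).** *Suppose non-zero vectors satisfy $\sum_ev_ev_e^\top=I_r$. Then there is a multiset $F$ of $O(r)$ indices such that*
$$\tfrac12I_r\preceq\frac r{|F|}\sum_{e\in F}\frac{v_ev_e^\top}{\|v_e\|^2}\preceq\tfrac32I_r.$$
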